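\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Horizon-Free Convex Covers of Probabilistic Occupied Sets\\
for Planar and Semialgebraic Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The keep-out set of a randomly moving obstacle consists of the points that it occupies with probability at least $\alpha$. For a translating convex obstacle with Markovian switched affine dynamics and log-concave noise, Vinod and Oishi cover this set by $M$ convex sets, one per mode sequence. The number $M$ can be exponential in the horizon, and the cover can contain points of risk only $\alpha/M$. We construct convex covers in which every point has risk at least $(1-\eps)\alpha$, with size bounds that do not depend on the horizon, the modes, or the noise. The number of pieces is $O(\alpha^{-1}\eps^{-2})$ for every translating planar convex body, $O(\alpha^{-\lceil n/2\rceil}\eps^{-n})$ for translating ellipsoids in $\R^n$, and $O(\alpha^{-n}\eps^{-n})$ for convex semialgebraic bodies of bounded complexity that may also rotate. For fixed $n$ and small $\alpha,\eps$, all three bounds are optimal in the worst case up to constant factors. For $n\geq5$, some restriction on the shape is necessary: we give one convex body for which $2^{\Omega(M)}$ pieces can be required. For translating polytopes and Gaussian noise, with the dimensions and the number of facets fixed, we compute a cover deterministically in polynomially many arithmetic operations.
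\end{abstract}

\noindent\emph{Index terms}--- Stochastic reachability; obstacle avoidance; Markov jump systems; convex covers; discrete geometry

\section{Introduction}

A motion planner that must limit the risk of hitting a randomly moving obstacle needs a usable description of the risky positions. Let $\phi(y)$ be the probability that the obstacle occupies the point $y$ at a given time. The positions to avoid form the \emph{$\alpha$-probabilistic occupied set} $\cS(\alpha)=\{y:\phi(y)\geq\alpha\}$. When the obstacle switches between maneuvers, this set is usually non-convex, whereas planners such as mixed-integer programs~\cite{SDFH} expect a list of convex regions. A good list is short, covers $\cS(\alpha)$, and does not forbid points whose risk is far below $\alpha$.

Vinod and Oishi~\cite{VO} (see~\cite{VOj} for a journal version) studied translating convex obstacles driven by discrete-time Markovian switched systems with affine parameter-varying subsystems (DMSP) and log-concave noise. Their covering theorem~\cite[Thm.~6]{VO} uses one convex set for each of the $M$ possible mode sequences and gives each sequence the risk budget $\alpha/M$. Both the size of the cover and its conservatism can therefore grow exponentially with the horizon. Later planners for multimodal obstacles treat the mixture components one at a time, with fixed or optimized budgets~\cite{WJW,RAK,Nair}, or bound the risk through moments~\cite{JHW}. To our knowledge, this literature does not determine how many convex sets are needed at a prescribed conservatism. A spatial grid does not answer the question, because its resolution must follow the noise, which may be arbitrarily small or degenerate.

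The closest mathematical work is in discrete geometry. Shallow cuttings~\cite{CCH} and combinatorial Macbeath regions~\cite{DGJM} give small summaries of finite arrangements and set systems. Our upper bounds rest on standard tools from that area: random sampling~\cite{CS} and the shallow version~\cite{DEG,Mus} of Haussler's packing lemma~\cite{Hau}. Our lower bound for ellipsoids adapts the multipartite arrangement by which Edelsbrunner and Pach~\cite{EP} create many voids in a union of congruent balls. The idea of encoding set systems in the translates of one convex body appears in Nasz\'odi and Taschuk~\cite{NT}.

We make four contributions.
\begin{enumerate}
\item We cover $\cS(\alpha)$ by convex subsets of $\cS((1-\eps)\alpha)$ whose number is bounded independently of the dynamics. This holds for all translating convex bodies in the plane, and for convex semialgebraic bodies, possibly rotating, in every dimension. Log-concavity is not needed (Theorem~\ref{thm:upper}).
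\item We prove matching lower bounds, jointly in small $\alpha$ and $\eps$, using Markov jump affine systems with Gaussian noise (Theorem~\ref{thm:lower}).
\item We show that the theorem of~\cite{VO} cannot be improved much for arbitrary convex bodies in dimension $n\geq5$. For $\alpha<1/3$, more than $M/3$ pieces can be necessary, and polynomially many pieces can force a loss of order $M/\log M$ in the risk level (Theorem~\ref{thm:wild}).
\item For translating polytopes and Gaussian noise, we compute a cover deterministically. For fixed dimensions and number of facets, the cost is polynomial in the horizon, the number of discrete states, and $1/(\alpha\eps)$. No stability assumption is needed (Theorem~\ref{thm:algo}).
\end{enumerate}
We do not settle the case of arbitrary non-semialgebraic convex bodies in dimensions three and four.

Section~\ref{sec:prelim} states the problems and the results we cite, and Section~\ref{sec:sys} defines the dynamics. Section~\ref{sec:cover} proves the upper and lower bounds. Section~\ref{sec:compute} gives the algorithm, and Section~\ref{sec:conc} concludes.

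\section{Problem statements and preliminaries}\label{sec:prelim}

Random objects are set in bold. We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the standard basis vectors. A \emph{convex body} is a compact convex set with non-empty interior. The obstacle shape is a convex body $\cO\subset\R^n$. A \emph{placement} is a set $x+R\cO$ with $x\in\R^n$ and $R$ a rotation. For a \emph{translating} obstacle, only $R=I_n$ is allowed.

\subsection{Problem statements}

Let $\bs K$ be the random placement of the obstacle at the time of interest. Define
\[
E(y)=\{y\in\bs K\},\qquad \phi(y)=\Prob(E(y)),\qquad \cS(\alpha)=\{y\in\R^n:\phi(y)\geq\alpha\}.
\]
For every law of $\bs K$, the function $\phi$ is upper semicontinuous by Fatou's lemma and vanishes at infinity by dominated convergence. Thus $\cS(\alpha)$ is compact for $\alpha>0$. For $0<\beta\leq\alpha$, let $\kappa(\alpha,\beta)$ be the least number of compact convex sets $\mathcal C_j$ such that
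\[
\cS(\alpha)\subseteq\bigcup_j\mathcal C_j\subseteq\cS(\beta).
\]
The first inclusion gives safety, and the second limits conservatism.

\begin{prob}\label{p:size}
Bound $\kappa(\alpha,(1-\eps)\alpha)$ independently of the obstacle dynamics, with the optimal dependence on $\alpha$ and $\eps$.
\end{prob}
\begin{prob}\label{p:shape}
Decide whether such a bound exists for every convex body.
\end{prob}
\begin{prob}\label{p:algo}
Compute such a cover without enumerating or randomly sampling the mode sequences.
\end{prob}

\subsection{Results from discrete geometry and combinatorics}

We use the following published results.
\begin{enumerate}
\item[(F1)] Suppose that the boundaries of $s$ planar convex bodies meet pairwise in at most two points, transversally, and that no three have a common point. Then at most $6s$ crossing points lie on the boundary of the union~\cite{KLPS}.
\item[(F2)] An intersection of $s$ closed halfspaces in $\R^{n+1}$ has $O_n(s^{\lceil n/2\rceil})$ faces~\cite[Ch.~5]{Mat}.
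\item[(F3)] Any $s$ polynomials of degree at most $\Delta$ on $\R^n$ attain $O_n((s\Delta)^n)$ sign vectors~\cite[Ch.~6]{Mat}.
\item[(F4)] Let a random vector $\bs\chi$ take values in a subset of $\{0,1\}^m$ of VC-dimension at most $d$, that is, a subset whose projection to any $d+1$ coordinates is not onto. Then $\sum_{i}\Exp\Var(\bs\chi_i\mid\bs\chi_j,\ j\neq i)\leq d$~\cite{Hau}.
\item[(F5)] A family of $k$-subsets of $[M]$ is \emph{$t$-intersecting} if any two members share at least $t$ elements. For $1\leq t\leq k$, such a family has at most $\binom{M}{k-t}$ members, by the intersecting shadow theorem~\cite{Kat}. For $M\geq2k$, covering all $k$-subsets by $1$-intersecting families takes at least $M-2k+2$ families~\cite{Lov}.
\item[(F6)] Fix $n$ and $k$. Given $\gamma\in(0,1/2)$ and a probability measure on $\R^n$ with $s$ atoms, one can compute a probability measure with $O(\gamma^{-2}\log(1/\gamma))$ atoms that differs from it by at most $\gamma$ on every intersection of $k$ closed halfspaces. The algorithm is deterministic and polynomial in $s$ and $1/\gamma$~\cite{MatApx}. (Unequal weights reduce to equal ones by rounding to multiples of $1/\lceil2s/\gamma\rceil$ and repeating points.)
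\end{enumerate}

\subsection{Properties of a rigid body}

\begin{assum}\label{as:shape}
One of the following holds, and the exponent $b$ is defined accordingly.
\begin{enumerate}
\item[(a)] The obstacle translates and $n=2$. Then $b=1$.
\item[(b)] The obstacle translates and $\cO$ is an ellipsoid. Then $b=\lceil n/2\rceil$.
\item[(c)] The convex body $\cO$ is defined by a Boolean combination of $k$ polynomial inequalities of degree at most $\Delta$, and it may rotate. Then $b=n$.
\end{enumerate}
\end{assum}
Case (c) includes polytopes, ellipsoids, circular cylinders, and their Minkowski sums. The letter $C$ denotes constants that are absolute in case (a), depend only on $n$ in case (b), and depend only on $n,k,\Delta$ in case (c).

Given placements $K_1,\dots,K_m$, the \emph{pattern} of a point $y$ is the set $\{i:y\in K_i\}$.

\begin{lem}\label{lem:patterns}\textbf{(Small patterns)}
Under Assumption~\ref{as:shape}, for all integers $m\geq1$ and $l\geq0$, any $m$ placements have at most $Cm^b(l+1)^{n-b}$ distinct patterns with at most $l$ elements.
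\end{lem}
\begin{proof}
See Appendix~\ref{app:patterns}.
\end{proof}

\section{System definition}\label{sec:sys}

\subsection{DMSP dynamics}

In the model of~\cite{VO}, the mode $\bs\sigma_t$ is a possibly time-varying Markov chain on a finite set $\mathcal Q$. It drives a parameter $\bs\lambda_t$ in a finite set $\mathcal P$ and a state $\bs x_t\in\R^n$ through
\begin{equation}\label{eq:dmsp}
\bs\lambda_{t+1}=l_\lambda(\bs\sigma_{t+1},t,\bs\lambda_t),\qquad
\bs x_{t+1}=A(\bs\lambda_t)\bs x_t+B(\bs\lambda_t)u_t+F(\bs\lambda_t)\bs w_t .
\end{equation}
The initial values and the inputs $u_t$ are known. The disturbances $\bs w_t\in\R^p$ are independent, identically distributed, and independent of the modes. A \emph{Markov jump affine system} has a time-invariant chain and $\bs\lambda_t=\bs\sigma_t$. At time $\tau$, a translating obstacle occupies $\bs K=\bs x_\tau+\cO$. When rotation is allowed, $\bs K=\bs x_\tau+R(\bs\lambda_\tau)\cO$.

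Let $M$ be the number of values of $(\bs\sigma_1,\dots,\bs\sigma_{\tau-1})$ that have positive probability. (The count in~\cite{VO} also includes $\bs\sigma_\tau$, which does not affect $\bs x_\tau$ and can only increase $M$.) Conditioning on these sequences gives $\phi=\sum_{i=1}^M\pi_i\phi_i$, where the $\pi_i$ are their probabilities. For a translating obstacle and a log-concave disturbance, the superlevel sets of each $\phi_i$ at positive levels are compact and convex~\cite[Thm.~5]{VO}. The cover of~\cite[Thm.~6]{VO} is the middle term of
\begin{equation}\label{eq:VO}
\cS(\alpha)\subseteq\bigcup_{i=1}^M\{y:\pi_i\phi_i(y)\geq\alpha/M\}\subseteq\cS(\alpha/M).
\end{equation}
Thus $\kappa(\alpha,\alpha/M)\leq M$. The second inclusion is an equality when the $\phi_i$ have disjoint supports.

\subsection{Systems used in the lower bounds}

Given finitely many placements $K_a=x_a+R_a\cO$, probabilities $\pi_a$, and $\delta>0$, consider the chain that jumps to mode $a$ with probability $\pi_a$ at time $1$ and stays there. Take $A=0$, $B(a)=x_a$, $u_t=1$, $F=\delta I_n$, $R(a)=R_a$, and standard Gaussian disturbances. This is a Markov jump affine system, and at every time $\tau\geq2$,
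\begin{equation}\label{eq:test}
\phi(y)=\sum_a\pi_a\,\Prob\{y\in K_a+\delta\bs w_0\}.
\end{equation}
As $\delta\to0$, the probability in the $a$-th term tends to $1$ at interior points of $K_a$, and tends to $0$ uniformly on compact sets disjoint from $K_a$.

\section{Convex covers of probabilistic occupied sets}\label{sec:cover}

Table~\ref{tab} lists the bounds of this section.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Obstacle & Level $\beta$ & Worst-case $\kappa(\alpha,\beta)$ & Result\\\hline
Convex, translating, log-concave noise & $\alpha/M$ & at most $M$ & \cite{VO}\\\hline
Convex, translating, $n=2$ & $(1-\eps)\alpha$ & $\Theta(\alpha^{-1}\eps^{-2})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\\hline
Ellipsoid, translating & $(1-\eps)\alpha$ & $\Theta(\alpha^{-\lceil n/2\rceil}\eps^{-n})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\\hline
Convex semialgebraic, rotating & $(1-\eps)\alpha$ & $\Theta(\alpha^{-n}\eps^{-n})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\\hline
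As in the first row, $n\geq5$ & $(1-\eps)\alpha$ & $2^{\Theta(M)}$ & Thm.~\ref{thm:wild}, Prop.~\ref{prop:general}\\\hline
\end{tabular}
\caption{Sizes of convex covers for fixed $n$. Rows 2--4 are for small $\alpha$ and $\eps$, with fixed $k\geq2n$ and $\Delta$ in row 4. Row 5 is for fixed $\alpha<1/3$ and $\eps$, with $M$ a power of $3$.}\label{tab}
\end{table}

\subsection{Covers whose size does not depend on the dynamics}

We condition on the event that the obstacle occupies a chosen point, instead of conditioning on a mode sequence. Fix $\theta\in(0,1)$. For a point $c$ with $\phi(c)>0$, define
\begin{equation}\label{eq:V}
\cV(c)=\{y\in\R^n:\Prob(E(y)\mid E(c))\geq1-\theta\}.
\end{equation}
This set contains $c$. It is an occupied set for the conditional law of $\bs K$, so it is compact, and so is its convex hull.

\begin{prop}\label{prop:hull}\textbf{(Risk on the convex hull)}
Every $y\in\conv\cV(c)$ satisfies $\phi(y)\geq(1-(n+1)\theta)\phi(c)$.
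\end{prop}
\begin{proof}
By Carath\'eodory's theorem, $y$ is a convex combination of points $y_0,\dots,y_n\in\cV(c)$. Since $\bs K$ is convex, $E(y)\supseteq\bigcap_iE(y_i)$. The union bound gives $\Prob(E(y)\mid E(c))\geq1-(n+1)\theta$.
\end{proof}

To count the sets $\cV(c)$ that we need, we use a form of the shallow packing lemma for probability measures.

\begin{lem}\label{lem:packing}\textbf{(Packing)}
Let Assumption~\ref{as:shape} hold and let $0<a\leq1$. Let $Y\subset\R^n$ be a finite set on which $\phi\leq2a$, and suppose that $\Prob(E(y)\mathbin{\triangle}E(y'))\geq\theta a$ for all distinct $y,y'\in Y$. Then $|Y|\leq Ca^{-b}\theta^{-n}$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:packing}.
\end{proof}

\begin{prop}\label{prop:greedy}\textbf{(Number of centers)}
Under Assumption~\ref{as:shape}, a sequence $c_1,c_2,\ldots\in\cS(\alpha)$ with $c_j\notin\cV(c_i)$ for all $i<j$ has at most $C\alpha^{-b}\theta^{-n}$ terms.
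\end{prop}
\begin{proof}
For an integer $s\geq0$ with $a=2^s\alpha\leq1$, consider the terms with $a\leq\phi(c_i)<2a$. Any two of them, with $i<j$, satisfy $\Prob(E(c_i)\setminus E(c_j))>\theta\phi(c_i)\geq\theta a$. By Lemma~\ref{lem:packing}, there are at most $C(2^s\alpha)^{-b}\theta^{-n}$ such terms. Since $b\geq1$, the sum over $s$ is at most twice its first term.
\end{proof}

\begin{thm}\label{thm:upper}\textbf{(Horizon-free cover)}
Let Assumption~\ref{as:shape} hold, and let $\alpha\in(0,1]$ and $\eps\in(0,1)$. For every law of the placement $\bs K$,
\[
\kappa(\alpha,(1-\eps)\alpha)\leq C\alpha^{-b}\eps^{-n}.
\]
In particular, one constant $C$ serves for all dynamics \eqref{eq:dmsp}, all disturbances, and all times $\tau$.
\end{thm}
\begin{proof}
Put $\theta=\eps/(n+1)$. Choose $c_j\in\cS(\alpha)\setminus\bigcup_{i<j}\cV(c_i)$ for as long as this is possible. By Proposition~\ref{prop:greedy}, the process stops after at most $C\alpha^{-b}\eps^{-n}$ steps. The compact convex sets $\conv\cV(c_j)$ then cover $\cS(\alpha)$. They lie in $\cS((1-\eps)\alpha)$ by Proposition~\ref{prop:hull}.
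\end{proof}

For example, in the plane, $O(1/\alpha)$ pieces reduce the loss factor $M$ in \eqref{eq:VO} to $2$, under weaker hypotheses than those of~\cite{VO}.

\subsection{Optimality of the bounds}

Our lower bounds come from occupancy functions with many peaks that are separated by shallow valleys. Consider finitely many closed sets with positive weights of total $W$. They form a \emph{peak configuration} of height $D>0$ with $L$ peaks if there are pairwise disjoint bounded open sets $U_1,\dots,U_L$ such that, for each $i$,
\begin{enumerate}
\item[(P1)] some point of $U_i$ is interior to sets of total weight greater than $D$, and
\item[(P2)] at every point of $\partial U_i$, the sets containing it have total weight less than $D-1/4$.
\end{enumerate}
By compactness, (P2) is equivalent to the following property:
\begin{enumerate}
\item[(P2$'$)] $\partial U_i$ is covered by finitely many closed balls, each meeting sets of total weight less than $D-1/4$.
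\end{enumerate}

We say that closed sets $G^\eta$ \emph{converge} to a closed set $G$ as $\eta\to0$ if every compact subset of the interior of $G$ is eventually in the interior of $G^\eta$, and every compact set disjoint from $G$ is eventually disjoint from $G^\eta$. For instance, $\{f^\eta\geq0\}$ converges to $\{f\geq0\}$ if the continuous functions $f^\eta$ tend locally uniformly to a smooth function $f$ without critical points. By (P1) and (P2$'$), a peak configuration keeps its height and its peaks when each set $G$ is replaced by such a $G^\eta$ with $\eta$ small. Invertible affine maps also preserve peak configurations.

\begin{lem}\label{lem:transfer}\textbf{(From peaks to covers)}
Suppose that placements of $\cO$ form a peak configuration with $L$ peaks, and that $\alpha W\leq D$ and $4\eps D\leq1$. Then, for some system \eqref{eq:test}, at least $L$ connected components of $\cS((1-\eps)\alpha)$ meet $\cS(\alpha)$.
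\end{lem}
\begin{proof}
Multiply the weights by $\alpha/D$ to obtain probabilities, and assign any remaining probability to a distant placement. For small $\delta$, (P1) gives a point of $\cS(\alpha)$ in each $U_i$, and (P2$'$) gives $\phi<\alpha(1-\frac1{4D})\leq(1-\eps)\alpha$ on each $\partial U_i$. The component of $\cS((1-\eps)\alpha)$ through the point in $U_i$ therefore stays in $U_i$.
\end{proof}

\begin{lem}\label{lem:local}\textbf{(Peaks from halfspaces)}
Let $\xi_1,\dots,\xi_m$, with $m\leq2n$, be non-zero linear forms on $\R^n$ that span the dual space and sum to zero. For every integer $r\geq1$, there is a peak configuration with $r^n$ peaks that consists of halfspaces of the form $\{\xi_i\geq c\}$ and has $W\leq4D$ and $D\leq2n^2r$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{thm}\label{thm:lower}\textbf{(Matching lower bounds)}
Let $0<\alpha\leq1/4$ and $0<\eps\leq1/(8n^2)$. Put $N=\lfloor1/(4\alpha)\rfloor$ and $r=\lfloor1/(8n^2\eps)\rfloor$. There are Markov jump affine systems with Gaussian disturbances for which $\kappa(\alpha,(1-\eps)\alpha)$ is at least
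\begin{enumerate}
\item[(a)] $Nr^n$, for any prescribed translating convex body in $\R^n$;
\item[(b)] $N^{\lceil n/2\rceil}r^n$, for any prescribed translating ellipsoid in $\R^n$;
\item[(c)] $N^nr^n$, for the box $[0,\frac12]\times[0,N+1]^{n-1}$ with a mode-dependent orientation.
\end{enumerate}
These bounds hold even if the pieces of the cover are only required to be connected.
\end{thm}
\begin{proof}
In each case, we start from Lemma~\ref{lem:local} and replace every halfspace by at most $N$ placements, each with the weight of that halfspace. The height remains $D$, the total weight is at most $4ND\leq D/\alpha$, and $4\eps D\leq1$. By Lemma~\ref{lem:transfer}, it suffices to produce the stated number of peaks.

\emph{Proof of (a).}
The body $\cO$ is the intersection of its supporting halfspaces at the points where the supporting hyperplane is unique~\cite[Thm.~18.8]{Roc}. Since $\cO$ is bounded, the inner normals at these points positively span $\R^n$. By Steinitz's theorem, some $m\leq2n$ of them already do so~\cite{Dav}. After multiplication by positive scalars, they give forms $\xi_1,\dots,\xi_m$ that sum to zero. Let $z_1,\dots,z_m$ be the corresponding boundary points.

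Replace $\{\xi_i\geq c\}$ by the translate $\cO-z_i+\eta v$, where $\xi_i(v)=c$. As $\eta\downarrow0$, the interiors of $(\cO-z_i)/\eta$ increase to $\{\xi_i>0\}$. Hence the translate, magnified by $1/\eta$, converges to $\{\xi_i\geq c\}$. For small $\eta$ we obtain $r^n$ peaks. Now take $N$ distant copies of this configuration.

\emph{Proof of (b).}
By (a) and affine invariance of peak configurations, we may assume that $n\geq3$ and that $\cO$ is the unit ball. First let $n=2k-1$, with coordinates $(x,z)\in\R^k\times\R^{k-1}$. Let the unit vectors $v_1,\dots,v_k\in\R^{k-1}$ be the vertices of a regular simplex centered at the origin, and put
\[
g_i=v_i^\top z-\|x\|^2+kx_i^2,\qquad i\in[k].
\]
Then $(x,z)\mapsto(x,g)$ is a diffeomorphism onto $\R^k\times\{g:\sum_ig_i=0\}$. Define
\[
f^\pm_{i,j}=g_i-k(x_i-4j\mp1)^2+k,\qquad i\in[k],\ j\in[N].
\]
A \emph{site} is a point with $g=0$ and $x=4(j_1,\dots,j_k)$, where all $j_i\in[N]$. There are $N^k$ sites. At a site, $f^\pm_{i,j_i}=0$, while $f^\pm_{i,j}\leq-8k$ for $j\neq j_i$. The differentials of the vanishing functions are
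\[
\xi_i^\pm=dg_i\pm2k\,dx_i .
\]
In the coordinates $(x,g)$, these $n+1$ forms are the same at every site. They span the dual space and sum to zero.

Apply Lemma~\ref{lem:local} to these forms, and replace $\{\xi_i^\pm\geq c\}$ by the $N$ sets $\{f^\pm_{i,j}\geq\eta c\}$, $j\in[N]$. Magnify by $1/\eta$ about any site, in the coordinates $(x,g)$. As $\eta\to0$, the set with $j=j_i$ converges to the original halfspace, and the others converge to the empty set. For a small fixed $\eta$, we thus have $r^n$ peaks near each site, and $N^kr^n$ peaks in all. Properties (P1) and (P2) are preserved by homeomorphisms, so this remains true in the coordinates $(x,z)$.

It remains to replace these sets by balls. The terms $kx_i^2$ cancel in $f^\pm_{i,j}$, so each set has the form
\begin{equation}\label{eq:parab}
\{v_i^\top z-\|x-a\|^2\geq c'\}
\end{equation}
for some $a\in\R^k$ and $c'\in\R$. Under the linear map $(x,z)\mapsto(\zeta x,\zeta^2z/2)$, the unit ball with center $(\zeta a,(1+\zeta^2c'/2)v_i)$ has preimage
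\begin{equation}\label{eq:ball}
\Big\{v_i^\top z-\|x-a\|^2\geq c'+\tfrac{\zeta^2}{4}\|z-c'v_i\|^2\Big\}.
\end{equation}
This converges to \eqref{eq:parab} as $\zeta\to0$. The linear map is the same for all the sets, so the unit balls have $N^kr^n$ peaks for small $\zeta$.

For $n=2k$, add a coordinate $z_0$ and the two forms $\pm dz_0$, and put the sites at $z_0=0$. Replace each halfspace $\{\pm dz_0\geq c\}$ by $\{\pm z_0\geq c'\}$ with $c'=\eta c$. This again gives $N^kr^n$ peaks. Extend the linear map by $z_0\mapsto\zeta^{3/2}z_0$. The only change in \eqref{eq:ball} is an extra term $\zeta z_0^2$ on the right. The unit ball with center $(0,0,\pm(1+\zeta^{3/2}c'))$ has preimage
\[
\big\{2(\pm z_0-c')\geq\zeta^{1/2}\|x\|^2+\tfrac14\zeta^{5/2}\|z\|^2+\zeta^{3/2}(\pm z_0-c')^2\big\},
\]
which converges to $\{\pm z_0\geq c'\}$. We conclude as before.

\emph{Proof of (c).}
Use the $2n$ forms $\pm y_i$, and replace $\{\pm y_i\geq c\}$ by the $N$ boxes
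\[
\{y:\ 0\leq\pm(y_i-j)-\eta c\leq\tfrac12,\quad 0\leq y_{i'}\leq N+1\text{ for }i'\neq i\},\qquad j\in[N].
\]
All of them are placements of the stated box. After magnification by $1/\eta$ about any point of $[N]^n$, one of these boxes converges to the original halfspace, and the others converge to the empty set. For small $\eta$, there are $N^nr^n$ peaks.
\end{proof}

The constant in Theorem~\ref{thm:upper} is the same for all boxes in $\R^n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore solve Problem~\ref{p:size} for each of the three classes in Assumption~\ref{as:shape}. The exponent of $\eps$ is optimal for every individual body in these classes.

\subsection{Arbitrary convex bodies}

Under the hypotheses of~\cite{VO} alone, a finer allocation of risk removes the loss factor $M$, at an exponential price.

\begin{prop}\label{prop:general}\textbf{(Cover for an arbitrary body)}
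For a translating convex body with dynamics \eqref{eq:dmsp} and a log-concave disturbance, and for $\alpha\in(0,1]$ and $\eps\in(0,1)$, we have $\kappa(\alpha,(1-\eps)\alpha)\leq(\mathrm e(2+1/\eps))^M$.
\end{prop}
\begin{proof}
Let $r=\lceil M/\eps\rceil$. For non-negative integers $k_1,\dots,k_M$ with $r-M<\sum_ik_i\leq r$, the set $\bigcap_i\{\pi_i\phi_i\geq k_i\alpha/r\}$ is compact and convex by~\cite[Thm.~5]{VO}, and it lies in $\cS((1-\eps)\alpha)$. A point $y\in\cS(\alpha)$ belongs to the set with $k_i=\lfloor r\pi_i\phi_i(y)/\phi(y)\rfloor$. The number of sets is at most $\binom{r+M}{M}\leq(\mathrm e(2+1/\eps))^M$.
\end{proof}

In dimension five and higher, an exponential price cannot be avoided. The proof uses the classical fact that any two points of a finite subset of the moment curve in $\R^4$ span an edge of its convex hull.

\begin{thm}\label{thm:wild}\textbf{(A body without horizon-free covers)}
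For each $n\geq5$, there is a convex body $\cO\subset\R^n$ with the following property. For every $M\in\{3,9,27,\dots\}$ and all $0<\beta\leq\alpha<1/3$, there is a Markov jump affine system with Gaussian disturbances and $M$ equally likely mode sequences for which the translating obstacle $\cO$ has
\[
\kappa(\alpha,\beta)\geq\max\{M/3+2,\ 2^{\beta M}\}.
\]
\end{thm}
\begin{proof}
\emph{Part I) The body.}
Put $\mu(t)=te_1+t^2e_2+t^3e_3+t^4e_4$ and $a_j=j^{-2}e_4+j^{-1}e_5$. For $M\in\{3,9,\dots\}$, let $J_M=\{M,\dots,2M-1\}$ and $\eta_M=\frac14(2M)^{-4}$. The sets $J_M$ are pairwise disjoint. Let $\mathcal I_M$ be the family of all $(M/3)$-subsets of $J_M$. Choose distinct numbers $t_I\in[0,1]$ for $I\in\mathcal I_M$, and put $y_I=\eta_M\mu(t_I)$.

Let $\cO$ be the closed convex hull of the ball of radius $2$ about $o=40e_4$ and of all the points
\begin{equation}\label{eq:gen}
a_j+y_I,\qquad M\in\{3,9,\dots\},\quad I\in\mathcal I_M,\quad j\in I.
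\end{equation}
These points form a bounded set, so $\cO$ is a convex body. Write $K_j=\cO-a_j$. Then $y_I\in K_j$ for $j\in I$, and $o$ is interior to every $K_j$ because $\|a_j\|<2$.

\emph{Part II) Midpoints.}
We claim that, for distinct $I,I'\in\mathcal I_M$,
\begin{equation}\label{eq:mid}
\tfrac12(y_I+y_{I'})\notin K_j\qquad\text{for all }j\in J_M\setminus(I\cap I').
\end{equation}
By symmetry, assume that $j\notin I'$. Let $\rho>0$ be the minimum of $(t_{I''}-t_{I'})^2$ over $I''\in\mathcal I_M\setminus\{I'\}$, and put
\[
f(t)=(t-t_I)^2\big((t-t_{I'})^2-\rho\big)=t^4+f_3t^3+f_2t^2+f_1t+f_0 .
\]
Then $f(t_I)=0$, $f(t_{I'})<0$, and $f(t_{I''})\geq0$ for all $I''\in\mathcal I_M\setminus\{I'\}$. Also, $|f|\leq1$ on $[0,1]$, and the absolute values of the coefficients of $f$ sum to at most $16$. The affine function
\[
\Lambda(y)=f_1y_1+f_2y_2+f_3y_3+y_4-2y_5/j+1/j^2+\eta_Mf_0
\]
satisfies
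\begin{equation}\label{eq:Lambda}
\Lambda(a_i+\eta_{M'}\mu(t))=(1/i-1/j)^2+\eta_{M'}(f(t)-f_0)+\eta_Mf_0 .
\end{equation}

We check that $\Lambda\geq0$ on $\cO$. Consider a point $a_i+y_{I''}$ from \eqref{eq:gen}, with $i\in I''\in\mathcal I_{M'}$. If $i=j$, then $M'=M$ and $I''\neq I'$, so its value is $\eta_Mf(t_{I''})\geq0$. If $i\neq j$, then $|1/i-1/j|$ is at least both $1/(i(i+1))$ and $1/(j(j+1))$. The first term of \eqref{eq:Lambda} is then at least $4\max\{\eta_M,\eta_{M'}\}$, and the other two sum to at least $-2\eta_{M'}-\eta_M$. Finally, $\|\nabla\Lambda\|\leq18$, so $\Lambda\geq39-36>0$ on the ball about $o$.

On the other hand, $\Lambda(a_j+\frac12(y_I+y_{I'}))=\frac12\eta_Mf(t_{I'})<0$. This proves \eqref{eq:mid}.

\emph{Part III) Counting.}
Fix $M$, and put $y_I'=(1-\zeta)y_I+\zeta o$ for $I\in\mathcal I_M$. For small $\zeta>0$, the point $y_I'$ is interior to $K_j$ for all $j\in I$, and \eqref{eq:mid} still holds for the new points. Use the system \eqref{eq:test} with the equally likely placements $K_j$, $j\in J_M$. For small $\delta$, every $y'_I$ lies in $\cS(\alpha)$, because $\alpha<1/3$. Moreover, the midpoint of $y_I'$ and $y_{I'}'$ lies outside $\cS(\beta)$ whenever $|I\cap I'|<\beta M$.

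Put $k=M/3$ and $t=\lceil\beta M\rceil$, so that $1\leq t\leq k$. For any convex set $\mathcal C\subseteq\cS(\beta)$, the family $\{I:y_I'\in\mathcal C\}$ is $t$-intersecting. The families given by the pieces of a cover exhaust $\mathcal I_M$. By (F5), their number is at least $M-2k+2=M/3+2$, and also at least
\[
\binom Mk\Big/\binom M{k-t}=\prod_{i=0}^{t-1}\frac{2k+1+i}{k-i}\geq2^t.\qedhere
\]
\end{proof}

Theorem~\ref{thm:wild} answers Problem~\ref{p:shape} in the negative for $n\geq5$. For this body, the worst-case number of pieces in \eqref{eq:VO} is optimal within a factor of $3$. A guarantee with polynomially many pieces in $M$ requires $\beta=O(\log M/M)$.

\begin{rem}
The same law of $\bs x_\tau$ arises from DMSP dynamics with only three modes and $M=3^{\tau-1}$, if the modes are independent and uniform and the parameter records their history. The worst-case size at a fixed $\beta$ is then doubly exponential in $\tau$. The body is fixed here, but the system, including its noise level, depends on $\tau$.
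\end{rem}

\section{Computation of the cover}\label{sec:compute}

In this section, the obstacle translates and is a polytope $\cO=\{z:H_iz\leq h_i,\ i\in[k]\}$, where the $H_i$ are row vectors. We assume that $\bs w_t$ is a known affine image of $p$ independent random variables whose quantiles are available. This includes every Gaussian disturbance. We count arithmetic operations, comparisons, and quantile evaluations at unit cost.

\subsection{Polytopic pieces}

The convex hulls in Theorem~\ref{thm:upper} can be replaced by polytopes defined by the same rows $H_i$ as the obstacle. For $\phi(c)>0$, define
\begin{equation}\label{eq:piece}
q_i(c)=\max\{q:\Prob(H_i\bs x_\tau<q\mid E(c))\leq\theta\},\qquad
\mathcal C(c)=\{y:H_iy\leq h_i+q_i(c),\ i\in[k]\}.
\end{equation}
The maximum exists by left-continuity in $q$, and $\mathcal C(c)$ is bounded because $\cO$ is.

\begin{prop}\label{prop:poly}\textbf{(Quantile polytope)}
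For every law of $\bs x_\tau$, we have $\cV(c)\subseteq\mathcal C(c)$, and $\phi\geq(1-k\theta)\phi(c)$ on $\mathcal C(c)$.
\end{prop}
\begin{proof}
The complement of $E(y)$ is the union of the $k$ events $\{H_i\bs x_\tau<H_iy-h_i\}$. By \eqref{eq:piece}, $y\in\mathcal C(c)$ if and only if each of them has probability at most $\theta$ given $E(c)$. This holds when their union has conditional probability at most $\theta$. It implies that their union has conditional probability at most $k\theta$.
\end{proof}

\subsection{Deterministic propagation of the state distribution}

We propagate a discrete approximation of the state distribution and compress it after each step. Schemes of this kind have been analyzed in the Wasserstein distance, where the error bounds depend on the expansion of the dynamics~\cite{FAML}. We measure the error on polyhedra instead, and affine dynamics cannot amplify this error.

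\begin{prop}\label{prop:prop}\textbf{(Uniform approximation of $\phi$)}
Fix $n,p,k$, and let $\gamma\in(0,1/2)$. One can deterministically compute a finitely supported law on $\R^n$ whose occupancy function $\hat\phi$ satisfies $\sup_y|\hat\phi(y)-\phi(y)|\leq2\tau\gamma$. The cost is polynomial in $\tau$, $|\mathcal Q||\mathcal P|$, and $1/\gamma$.
\end{prop}
\begin{proof}
The pair $(\bs\sigma_t,\bs\lambda_t)$ is a Markov chain on $\mathcal Q\times\mathcal P$, with transition probabilities $P_t(s,s')$, say. Let $\mathcal H$ be the class of solution sets in $\R^n$ of $k$ non-strict linear inequalities. For a family $\nu=(\nu_s)$ of finite signed measures indexed by $\mathcal Q\times\mathcal P$, put
\[
\|\nu\|_{\mathcal H}=\sum_s\sup_{G\in\mathcal H}|\nu_s(G)|.
\]
The joint law of the discrete and continuous states evolves by the linear map
\[
(T_t\nu)_{s'}(G)=\sum_sP_t(s,s')\,\Exp\,\nu_s\{x:A_sx+B_su_t+F_s\bs w_t\in G\},
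\]
where $A_s,B_s,F_s$ are the matrices in the discrete state $s$. The class $\mathcal H$ is closed under affine preimages, and $\sum_{s'}P_t(s,s')=1$. Therefore
\begin{equation}\label{eq:contract}
\|T_t\nu\|_{\mathcal H}\leq\|\nu\|_{\mathcal H}.
\end{equation}

Let $r=\lceil p/\gamma\rceil$. Replace each of the $p$ independent variables underlying $\bs w_t$ by the uniform law on its quantiles of orders $(j-\frac12)/r$, $j\in[r]$. This changes the probability of any interval by at most $1/r$. A convex set meets each line in an interval, so replacing the variables one at a time changes the probability of any closed convex set by at most $p/r\leq\gamma$. Let $\hat T_t$ be the update with this discrete disturbance, which has at most $r^p$ atoms. For fixed $x$ and $s$, the disturbances that lead into $G\in\mathcal H$ form a closed convex set. Hence $\|\hat T_t\nu-T_t\nu\|_{\mathcal H}\leq\gamma$ for every joint probability law $\nu$.

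Start from the exact initial law. At each step, apply $\hat T_t$, and then compress the conditional law of the continuous state in each discrete state by (F6). Compression changes the joint law by at most $\gamma$ in $\|\cdot\|_{\mathcal H}$, and leaves $O(|\mathcal Q||\mathcal P|\gamma^{-2}\log(1/\gamma))$ atoms. Each step therefore has polynomial cost. By \eqref{eq:contract}, each step increases the error by at most $2\gamma$. Finally, $E(y)=\{\bs x_\tau\in y-\cO\}$ and $y-\cO\in\mathcal H$, which gives the claim.
\end{proof}

\begin{algorithm}[ht]
\caption{Polytopic cover of $\cS(\alpha)$ inside $\cS((1-\eps)\alpha)$}\label{algo}
\begin{algorithmic}[1]
\Require dynamics \eqref{eq:dmsp}, time $\tau\geq1$, polytope $\cO$ with $k$ facets, $\alpha\in(0,1]$, $\eps\in(0,1)$
\State Apply Proposition~\ref{prop:prop} with $\gamma=\eps\alpha/(8\tau)$
\State Use the resulting law, and $\theta=\eps/(2k)$, in \eqref{eq:V} and \eqref{eq:piece}
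\State $Y\gets$ one point from each face of the arrangement of the hyperplanes $H_i(y-x)=h_i$, where $i\in[k]$ and $x$ is an atom
\State $Y\gets\{y\in Y:\hat\phi(y)\geq(1-\eps/4)\alpha\}$
\While{$Y\neq\emptyset$}
\State Choose $c\in Y$, output $\mathcal C(c)$, and set $Y\gets Y\setminus\cV(c)$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:algo}\textbf{(Computing the cover)}
Under the assumptions of this section, with $n,p,k$ fixed, Algorithm~\ref{algo} is deterministic and has cost polynomial in $\tau$, $|\mathcal Q||\mathcal P|$, and $1/(\alpha\eps)$. It returns polytopes, each given by $k$ inequalities, whose union contains $\cS(\alpha)$ and lies in $\cS((1-\eps)\alpha)$. Their number is $O(\alpha^{-n}\eps^{-n})$, and $O(\alpha^{-1}\eps^{-2})$ when $n=2$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:prop}, $|\hat\phi-\phi|\leq\eps\alpha/4$. For the discrete law, the event $E(y)$ is constant on each relatively open face of the arrangement. So are $\hat\phi(y)$ and membership of $y$ in $\cV(c)$. The chosen sets $\cV(c)$ therefore cover all of $\{\hat\phi\geq(1-\eps/4)\alpha\}$, which contains $\cS(\alpha)$. By Proposition~\ref{prop:poly}, the output polytopes also cover $\cS(\alpha)$, and on each of them
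\[
\phi\geq(1-\eps/2)(1-\eps/4)\alpha-\eps\alpha/4\geq(1-\eps)\alpha.
\]
Proposition~\ref{prop:greedy}, applied to the discrete law, bounds their number. In fixed dimension, the arrangement has polynomially many faces, and a point in each can be found at polynomial cost. The remaining steps only sum and sort over the atoms.
\end{proof}

Theorem~\ref{thm:algo} solves Problem~\ref{p:algo} in this setting. For Markov jump affine systems, $\mathcal P=\mathcal Q$. In the unicycle example of~\cite{VO}, the five turning rates are equally spaced and symmetric about zero, so at most $4\tau+1$ headings occur up to time $\tau$. For a polytopic obstacle with either dynamics, the cost is thus polynomial in the horizon.

\section{Conclusion and future work}\label{sec:conc}

For translating planar convex obstacles, and for convex semialgebraic obstacles in any dimension, the growth in the number of mode sequences need not affect the size or the conservatism of a convex cover. We determined the optimal worst-case size for three classes of shapes, showed that some restriction on the shape is necessary from dimension five on, and gave a deterministic algorithm for translating polytopes with Gaussian noise.

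We do not know whether every convex body in $\R^3$ or $\R^4$ admits a bound that is independent of the dynamics. We have also not optimized the constants or implemented Algorithm~\ref{algo}. For short horizons, the cover \eqref{eq:VO} may have fewer pieces, and a numerical comparison would be useful.

\appendix
\section{Proof of Lemma~\ref{lem:patterns}}\label{app:patterns}

In case (c), the pattern of a point is determined by the signs of $km$ polynomials of degree at most $\Delta$, so (F3) applies. For (a) and (b), we use the sampling argument of Clarkson and Shor~\cite{CS}. We may assume that $l\leq m$ and, in case (b), that $\cO$ is a ball.

\emph{General position.}
Choose one witness point for each pattern. Enlarge $\cO$ slightly, so that the new body contains it in its interior and is smooth and strictly convex in case (a), or a ball in case (b). The witnesses keep their patterns and now lie on no boundary. Perturb the translation vectors so that, in addition, the boundaries through any one point have linearly independent normals there. This is possible by Sard's theorem. In case (a), two boundaries meet in at most two points, since a strictly convex planar body has at most two chords of a given direction and length.

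\emph{Corners.}
Choose a non-zero linear form $\ell$. In case (b), require it to be non-constant on each positive-dimensional intersection of the boundary spheres. Put $J(y)=\{i:y\in\partial K_i\}$, so that $|J(y)|\leq n$. Call $y$ a \emph{corner} if $J(y)\neq\emptyset$ and $y$ is a critical point of $\ell$ on the manifold $\bigcap_{i\in J(y)}\partial K_i$. Isolated points count as critical. At most two corners have the same set $J(y)$. The \emph{level} of a corner is the number of bodies that contain it in their interior.

Let $I$ be the pattern of a witness, with $1\leq|I|\leq l$. The points that have pattern $I$ and lie on no boundary form a non-empty bounded open set. Let $y$ minimize $\ell$ on its closure. Then $J(y)\neq\emptyset$. By independence of the normals, the closure contains a neighborhood of $y$ in $\bigcap_{i\in J(y)}\partial K_i$, so $y$ is a corner. The bodies containing $y$ in their interior are those indexed by $I\setminus J(y)$. Thus $y$ has level at most $l$, and it arises from at most $2^n$ patterns. It remains to bound the number $Z$ of corners of level at most $l$.

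\emph{Sampling.}
A subfamily of $s$ bodies has at most $Cs^b$ corners of level zero. In case (a), there are at most $2s+6s$ by (F1). In case (b), the lifting $y\mapsto(y,\|y\|^2)$ turns the complements of the open balls into $s$ closed halfspaces of $\R^{n+1}$. A corner $y$ of level zero lifts to a point of their intersection at which exactly the constraints $J(y)$ are tight. Different sets $J(y)$ give different faces, so (F2) applies.

Keep each body independently with probability $\rho=1/(l+2)$, and let $\bs s$ be the number kept. A corner of level at most $l$ becomes a corner of level zero with probability at least $\rho^n(1-\rho)^l\geq\rho^n/3$. Since $\rho m\geq1/3$, the binomial moment satisfies $\Exp\bs s^b\leq C(\rho m)^b$. Hence $Z\rho^n\leq C(\rho m)^b$, and so $Z\leq Cm^b(l+1)^{n-b}$.\qed

\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}

We follow Haussler~\cite{Hau} and Mustafa~\cite{Mus}. If $s$ placements have all $2^s$ patterns, then $2^s\leq C(s+1)^n$ by Lemma~\ref{lem:patterns}. So the patterns of any family of placements have VC-dimension at most a constant $d\geq1$.

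Assume that $Y\neq\emptyset$, and put $m=\lceil4d/(\theta a)\rceil$. Let $\bs K_1,\dots,\bs K_{m+1}$ be independent copies of $\bs K$, let $\bs y$ be uniform on $Y$ and independent of them, and let $\bs\chi_i$ be the indicator of $\bs y\in\bs K_i$. Apply (F4) conditionally on the placements. By symmetry,
\begin{equation}\label{eq:var}
\Exp\Var(\bs\chi_{m+1}\mid\bs\chi_1,\dots,\bs\chi_m,\bs K_1,\dots,\bs K_{m+1})\leq\frac d{m+1}\leq\frac{\theta a}4 .
\end{equation}

The first $m$ placements divide $Y$ into $\bs c$ classes of points with equal patterns. Within a class of size $s$, the variance in \eqref{eq:var} is half the probability that $\bs K_{m+1}$ contains exactly one of two independent uniform members of the class. Its mean over $\bs K_{m+1}$ is at least $\frac{\theta a}2(1-1/s)$. Weighting the classes by $s/|Y|$ shows that the left side of \eqref{eq:var} is at least $\frac{\theta a}2(1-\Exp\bs c/|Y|)$. Thus $\Exp\bs c\geq|Y|/2$.

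Put $l=\lceil8am\rceil$. By Markov's inequality, a given point of $Y$ lies in more than $l$ of the first $m$ placements with probability at most $1/4$. Lemma~\ref{lem:patterns} therefore gives
\[
|Y|/2\leq\Exp\bs c\leq Cm^b(l+1)^{n-b}+|Y|/4 .
\]
Since $m\leq5d/(\theta a)$ and $l+1\leq42d/\theta$, we obtain $|Y|\leq Ca^{-b}\theta^{-n}$.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

The hypotheses imply that $m>n$. Renumber the forms so that $\xi_1,\dots,\xi_n$ have the largest absolute determinant among all choices of $n$ forms, and use $y_i=\xi_i$, $i\in[n]$, as coordinates. By Cramer's rule, the other forms have coefficients in $[-1,1]$. Put $T=n(r+1)$, so that $|\xi_i|\leq T$ on the cube $Q=[0,r+1)^n$. Put $h=1/(20n)$, and take
\begin{itemize}
\item for $i\leq n$, the halfspaces $\{y_i\geq j\}$, $j\in[r]$, each of weight $1$;
\item for $i>n$, the halfspaces $\{\xi_i\geq jh-T\}$, $j\in[2T/h]$, each of weight $h$.
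\end{itemize}

Let $y\in Q$. For $i\leq n$, the halfspaces of index $i$ that contain $y$ have total weight $\lfloor y_i\rfloor$. For $i>n$, those that contain $y$ have weight at most $\xi_i(y)+T$, and those that contain it in their interior have weight at least $\xi_i(y)+T-h$. Put $D_0=(m-n)T$. Since $\sum_{i>n}\xi_i(y)=-\sum_{i\leq n}y_i$, the total weight at $y$ is at most
\begin{equation}\label{eq:saw}
D_0-\sum_{i=1}^n(y_i-\lfloor y_i\rfloor).
\end{equation}
If no $y_i$ is an integer, the total weight of the halfspaces containing $y$ in their interior is at least \eqref{eq:saw} minus $nh$.

For $v\in[r]^n$, let $U_v=v+(-\frac12,\frac12)^n$. These open cubes are disjoint, and their closures lie in $Q$. The point $v+(h,\dots,h)$ is interior to halfspaces of total weight at least $D_0-2nh=D_0-1/10$. Every point of $\partial U_v$ has a coordinate with fractional part $1/2$, so its total weight is at most $D_0-1/2$. Hence (P1) and (P2) hold with $D=D_0-1/5$. Finally, $D_0\geq T\geq2$ gives $W=nr+2D_0\leq3D_0\leq4D$, and $D\leq n^2(r+1)\leq2n^2r$.\qed

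\begin{thebibliography}{99}\small
\bibitem{SDFH} T. Schouwenaars, B. De Moor, E. Feron, and J. How, ``Mixed integer programming for multi-vehicle path planning,'' in \emph{Proc. European Control Conf.}, 2001.
\bibitem{VO} A. P. Vinod and M. M. K. Oishi, ``Probabilistic occupancy function and sets using forward stochastic reachability for rigid-body dynamic obstacles,'' arXiv:1803.07180, 2018.
\bibitem{VOj} A. P. Vinod and M. M. K. Oishi, ``Probabilistic occupancy via forward stochastic reachability for Markov jump affine systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~3068--3083, 2021.
\bibitem{WJW} A. Wang, A. Jasour, and B. Williams, ``Non-Gaussian chance-constrained trajectory planning for autonomous vehicles under agent uncertainty,'' arXiv:2002.10999.
\bibitem{RAK} K. Ren, H. Ahn, and M. Kamgarpour, ``Chance-constrained trajectory planning with multimodal environmental uncertainty,'' arXiv:2503.06779.
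\bibitem{Nair} S. H. Nair, H. Lee, E. Joa, Y. Wang, H. E. Tseng, and F. Borrelli, ``Predictive control for autonomous driving with uncertain, multi-modal predictions,'' arXiv:2310.20561.
\bibitem{JHW} A. Jasour, W. Han, and B. Williams, ``Convex risk bounded continuous-time trajectory planning in uncertain nonconvex environments,'' arXiv:2106.05489.
\bibitem{CCH} C. Chekuri, K. L. Clarkson, and S. Har-Peled, ``On the set multi-cover problem in geometric settings,'' arXiv:0909.0537.
\bibitem{DGJM} K. Dutta, A. Ghosh, B. Jartoux, and N. H. Mustafa, ``Shallow packings, semialgebraic set systems, Macbeath regions, and polynomial partitioning,'' \emph{Discrete Comput. Geom.}, vol.~61, 2019.
\bibitem{CS} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, 1989.
\bibitem{DEG} K. Dutta, E. Ezra, and A. Ghosh, ``Two proofs for shallow packings,'' \emph{Discrete Comput. Geom.}, vol.~56, 2016.
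\bibitem{Mus} N. H. Mustafa, ``A simple proof of the shallow packing lemma,'' \emph{Discrete Comput. Geom.}, vol.~55, 2016.
\bibitem{Hau} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, 1995.
\bibitem{EP} H. Edelsbrunner and J. Pach, ``Maximum Betti numbers of \v{C}ech complexes,'' arXiv:2310.14801.
\bibitem{NT} M. Nasz\'odi and S. Taschuk, ``On the transversal number and VC-dimension of families of positive homothets of a convex body,'' \emph{Discrete Math.}, vol.~310, 2010.
\bibitem{KLPS} K. Kedem, R. Livne, J. Pach, and M. Sharir, ``On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles,'' \emph{Discrete Comput. Geom.}, vol.~1, 1986.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{Kat} G. O. H. Katona, ``Intersection theorems for systems of finite sets,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~15, 1964.
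\bibitem{Lov} L. Lov\'asz, ``Kneser's conjecture, chromatic number, and homotopy,'' \emph{J. Combin. Theory Ser. A}, vol.~25, 1978.
\bibitem{MatApx} J. Matou\v{s}ek, ``Approximations and optimal geometric divide-and-conquer,'' \emph{J. Comput. System Sci.}, vol.~50, 1995.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Dav} C. Davis, ``Theory of positive linear dependence,'' \emph{Amer. J. Math.}, vol.~76, 1954.
\bibitem{FAML} E. Figueiredo, S. Adams, P. Mohajerin Esfahani, and L. Laurenti, ``Efficient uncertainty propagation with guarantees in Wasserstein distance,'' arXiv:2506.08689.
\end{thebibliography}
\end{document}
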